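# Approximation Limits of Model Averaging for High-Dimensional Cox Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimality theory for Cox model averaging compares the selected weights with the best weights, but does not say how good the best average is. We study all nonnegative averages of $K$ candidates with at most $d$ predictors each. The data follow a Cox model with well-conditioned Gaussian predictors, fixed signal strength and independent censoring. For independent predictors, with $K\to\infty$ and $\log K=o(d)$, the best average of Cox relative risks is asymptotically a single Cox relative risk, whose coefficient is the population LASSO with $\ell_1$ radius $\sqrt{d\log K}$. Its error has a closed form, and allowing arbitrary nonnegative candidates enlarges the radius by exactly $\sqrt2$. For correlated predictors we determine the radius up to a constant factor. For independent predictors and $K,d\to\infty$, we also characterize when the integrated intensity risks can vanish. In particular, with $s\to\infty$ equally important independent predictors, candidates of size $o(\sqrt s)$ are asymptotically no better than ignoring the predictors, however many are averaged. An average of survival probabilities can be consistent only if a single model of the same size can.

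**Keywords:** Censored Data, Integrated Intensity, LASSO, Lower Bound, Model Averaging, Oracle Risk, Survival Analysis

## 1. Introduction

A common way to handle many predictors is to divide them into small groups, fit a model to each group, and average the predictions. Ando and Li (2014) showed the value of letting the weights vary in $[0,1]$ without summing to one. In linear regression, a signal carried by $s$ predictors is the sum of $\lceil s/d\rceil$ pieces with at most $d$ predictors each, so small candidates need not lose anything. In the Cox (1972) model, however, effects multiply. It is not clear what can be recovered by adding the hazards of small models.

Much of the literature concerns the choice of weights; see Ando and Li (2017), He et al. (2023), Wan et al. (2025) and Yu et al. (2026). The quality of the best average has been studied mainly for least squares. Peng and Yang (2022) compared it with the best single model, and Cui and Yang (2026) considered budgets on both the number and the size of the candidates. LeJeune et al. (2020) showed that optimally tuned large ensembles of subsampled least squares fits match the risk of ridge regression. In these least squares problems an average of linear models is again linear. The Cox family has no such closure property.

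For survival data, He et al. (2020) proposed averaging the integrated intensities, relative risks and survival probabilities of Cox models of fixed size. Their benchmarks are the smallest end-time, integrated and supremum losses over the weights. They suggest keeping the candidates small and increasing their number to accommodate more predictors. We ask how far this approach can be improved when the subsets, coefficients, baseline hazards and weights may all be chosen with knowledge of the truth.

We work under a Cox model with Gaussian predictors and fixed signal strength $b$. When the predictors are independent, $K\to\infty$ and $\log K=o(d)$, we show that the best average of relative risks is a LASSO (Tibshirani, 1996) with radius $\sqrt{d\log K}$. For $s$ equal effects and $\sqrt s\ll d\ll s$, consistency for the relative risk or the integrated intensity takes $\exp\{(b^2+o(1))s/d\}$ Cox models, compared with $\lceil s/d\rceil$ linear models. When $d=O(\sqrt s)$, no number of candidates of any form suffices. These limits hold for every sample size and every rule for choosing weights. We know of no earlier result that determines this trade-off.

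Several tools are borrowed. Random sparsification goes back to Maurey (Pisier, 1981), approximation by a sampled mixture is the soft covering of Wyner (1975), and second moments of sparse Gaussian mixtures appear in Ingster (1997). The gain of a factor two in the exponent by truncation is familiar from the random energy model (Derrida, 1981). Nonnegative sums of functions of few variables are studied in complexity theory as conical juntas (Chan et al., 2016; Göös et al., 2016).

Section 2 defines the averages and their risks, and Section 3 states the theorems. Section 4 gives the construction behind the upper bounds, Section 5 works out an example, and Section 6 discusses scope. The Appendix contains all proofs.

## 2. Averages of Small Survival Models

### 2.1 The True Model

Let $T$ be the failure time, $C$ the censoring time, $X=T\wedge C$, and $Z$ a $p$-vector of predictors. The cumulative hazard is

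$$\Lambda(t|Z)=\Lambda_0(t)e^{W},\qquad W=\beta^\top Z,\qquad \Lambda_0(t)=\int_0^t\lambda_0(u)\,du .$$

The study ends at time $\tau$. The targets are the relative risk $e^W$, the integrated intensity $\mu(t)=\Lambda(t\wedge X|Z)$, and the survival probability $q_t(W)=\exp\{-\Lambda_0(t)e^W\}$.

### 2.2 Candidate Models

Let $\|\theta\|_0$ count the nonzero entries of $\theta$. We consider two classes:

$$\mathcal M_1(K,d)=\Big\{\sum_{k=1}^K w_k\exp(\theta_k^\top z):\ w_k\ge0,\ \|\theta_k\|_0\le d\Big\},$$

$$\mathcal M_2(K,d)=\Big\{\sum_{k=1}^K g_k(z_{S_k}):\ g_k\ge0\text{ finite and measurable},\ |S_k|\le d\Big\}.$$

The sets $S_k$ may overlap, and $\mathcal M_1\subset\mathcal M_2$. For $\kappa\in\{1,2\}$, let $\mathcal H_\kappa(K,d)$ consist of the measurable functions $H(t|z)$ that are nondecreasing in $t$ and satisfy $H(t|\cdot)\in\mathcal M_\kappa(K,d)$ for each $t$.

The averaged relative risk, cumulative hazard and survival probability of He et al. (2020) belong to $\mathcal M_1$, $\mathcal H_1$ and $\mathcal M_2$, respectively. The case $\kappa=2$ also admits nonparametric candidates.

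### 2.3 Oracle Risks

For the relative risk we use the normalized mean squared error

$$R^{\rm R}(f)=\mathbb E\{f(Z)-e^W\}^2/\mathbb Ee^{2W}.$$

For the integrated intensity, put $R(H,t)=\mathbb E\{\mu(t)-H(t\wedge X|Z)\}^2$ and

$$R^{\rm E}(H)=R(H,\tau),\qquad R^{\rm I}(H)=\int_0^\tau R(H,t)\,dt,\qquad R^{\rm S}(H)=\sup_{t\le\tau}R(H,t).$$

These are the three losses of He et al. (2020), evaluated on a new subject. Their in-sample versions $L_n^J(H)$ replace $R(H,t)$ by

$$L_n(H,t)=\sum_{i=1}^n\{\mu_i(t)-H(t\wedge X_i|Z_i)\}^2,$$

computed from $n$ independent subjects.

For $J\in\{\rm R,E,I,S\}$, let $V_\kappa^J$ be the infimum of $R^J$ over $\mathcal M_\kappa(K,d)$ or $\mathcal H_\kappa(K,d)$, as appropriate. By conditioning on the training data, a lower bound on $V^J_\kappa$ applies to every data-driven average. Let $V_0^J$ be the infimum over members that do not depend on $z$.

## 3. Theory of Approximation

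The quantities $p,\Sigma,\beta,K$ and $d$ may depend on $n$, and limits are taken as $n\to\infty$. We use three conditions.

**A1** $Z\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/c_\dagger,c_\dagger]$ for a fixed $c_\dagger$.

**A2** $\|\beta\|_\Sigma=b$ for a fixed $b>0$, where $\|u\|_\Sigma^2=u^\top\Sigma u$.

**A3** $C$ is independent of $(T,Z)$. Its law, $\lambda_0$ and $\tau$ are fixed, with $\mathbb P(C\ge\tau)>0$ and $0<\Lambda_0(\tau)<\infty$.

Condition A2 keeps the total effect fixed while allowing it to spread over many predictors. Define the population LASSO and its error by

$$\gamma_r=\mathop{\arg\min}_{\|\gamma\|_1\le r}\|\beta-\gamma\|_\Sigma,\qquad D(r)=\|\beta-\gamma_r\|_\Sigma .$$

Let $\phi\in[1/c_\dagger,1]$ be the smallest eigenvalue among principal submatrices of $\Sigma$ of order at most $d$. Thus $\phi=1$ for independent predictors. Set

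$$r_\kappa=\sqrt{\kappa\, d\log K},\qquad \kappa\in\{1,2\}.$$

**Theorem 1** *Under A1–A2, if $K\to\infty$ and $\log K=o(d)$, then*

$$1-\exp\{-D^2(r_\kappa/\sqrt\phi)\}-o(1)\ \le\ V_\kappa^{\rm R}\ \le\ 1-\exp\{-D^2(r_\kappa)\}+o(1).$$

*The lower bound needs only $K\to\infty$. If also $\phi\to1$, the two bounds differ by $o(1)$. In that case there are constants $c_n>0$ such that every sequence $f\in\mathcal M_\kappa(K,d)$ with $R^{\rm R}(f)=V_\kappa^{\rm R}+o(1)$ satisfies*

$$\mathbb E\{f(Z)-c_n\exp(\gamma_{r_\kappa}^\top Z)\}^2\to0 .$$

**Theorem 2** *Under A1–A3, let $K\to\infty$ and $d\to\infty$ at arbitrary rates, and let $J\in\{\rm R,E,I,S\}$.*

*(a) If $V_\kappa^J\to0$, then $D(r_\kappa/\sqrt\phi)\to0$, and $D(\epsilon d)\to0$ for every $\epsilon>0$.*

*(b) If $D(r_\kappa)\to0$, and $D(\epsilon d)\to0$ for every $\epsilon>0$, then $V_\kappa^J\to0$.*

*When $\phi\to1$, the conditions in (b) are necessary and sufficient.*

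**Theorem 3** *Under A1–A3, suppose that $d\|\Sigma\beta\|_\infty\to0$.*

*(a) For every sequence $K$ and each $J\in\{\rm R,E,I,S\}$, we have $V_\kappa^J\to V_0^J$, a positive constant.*

*(b) Suppose further that $d$ is fixed and $\log p=O(\log n)$. Fix $c_*<\infty$. For $J\in\{\rm E,I,S\}$,*

$$\inf_H n^{-1}L_n^J(H)\ge V_0^J-o_p(1).$$

*The infimum is over all finite sums $H(t|z)=\sum_k\Lambda_k(t)\exp(\theta_k^\top z)$ with $\|\theta_k\|_0\le d$, $\|\theta_k\|_2\le c_*$, and $\Lambda_k$ nonnegative, nondecreasing and right-continuous.*

**Theorem 4** *Under A1–A3, fix $t\le\tau$ with $\Lambda_0(t)>0$. For arbitrary sequences $K,d\ge1$,*

$$\inf_{f\in\mathcal M_2(K,d)}\mathbb E\{f(Z)-q_t(W)\}^2\to0\quad\Longleftrightarrow\quad\min_{\|\theta\|_0\le d}\|\beta-\theta\|_\Sigma\to0 .$$

Theorem 1 shows that averaging imposes an $\ell_1$ constraint even though no penalty is used. Theorem 2 separates two obstacles: one can be overcome by adding candidates, and the other involves only their size.

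Theorem 3 applies when every predictor has covariance $o(1/d)$ with $W$. Part (b) covers the fixed-size candidates with bounded coefficients of He et al. (2020), including subsets screened on the same sample. In this regime their benchmark loss is asymptotically no smaller than that of a prediction without covariates. Theorem 4 shows that averaging survival probabilities does not enlarge the set of truths that can be recovered.

## 4. Construction

For $u\in\mathbb R^p$ and $a>0$, the *random rounding of $u$ with mesh $a$* is the vector $\xi$ with independent coordinates such that $\mathbb E\xi_j=u_j$ and

$$\xi_j\in\{a\lfloor u_j/a\rfloor,\ a\lceil u_j/a\rceil\}.$$

Write $e_u(z)=\exp(u^\top z-\|u\|_\Sigma^2/2)$. The following procedure approximates $e_\gamma$ for $\gamma\ne0$.

**Algorithm 1** Averaging randomly rounded Cox models

1. Fix $\epsilon\in(0,1)$. Put $u=(1-\epsilon)\gamma$ and $a=\|\gamma\|_1/d$.
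2. Draw independent random roundings $\xi^{(1)},\dots,\xi^{(K)}$ of $u$ with mesh $a$.
3. Call $\xi$ admissible if $\|\xi\|_0\le d$ and $\|\xi\|_\Sigma^2\le(1-\epsilon/2)\kappa\log K$. Put $g_\xi=0$ if $\xi$ is not admissible.
4. For admissible $\xi$, put $g_\xi=e_\xi$ if $\kappa=1$, and $g_\xi=e_\xi\wedge K^{1-\epsilon/4}$ if $\kappa=2$.
5. Output $K^{-1}\sum_k g_{\xi^{(k)}}$.

Each candidate inflates a few small coefficients to compensate for those it omits. This creates a variance that is exponential in $\|\gamma\|_1^2/d$, which the average over $K$ candidates must remove. Capping the relative risks halves the required exponent. Lemma 4 gives the guarantee.

## 5. Example

Let $\Sigma=I$, and let $\beta$ have $s\to\infty$ nonzero entries, each equal to $\pm b/\sqrt s$. Then $D(r)=(b-r/\sqrt s)_+$. Theorems 2 and 3, applied along subsequences and combined with monotonicity in $K$ and $d$, give the following for all four risks.

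| Candidate size | Behavior of $V_\kappa^J$ |
|---|---|
| $d=o(\sqrt s)$ | tends to the covariate-free risk, for every $K$ |
| $d=O(\sqrt s)$ | stays bounded away from zero, for every $K$ |
| $\sqrt s\ll d\ll s$ | tends to zero if and only if $\liminf \kappa d\log K/s\ge b^2$ |

In the last regime, if $\kappa d\log K/s\to x^2$ with $0<x<\infty$, Theorem 1 gives the whole transition:

$$V_\kappa^{\rm R}\to1-\exp\{-(b-x)_+^2\}.$$

For $d\sim s^{2/3}$, for instance, about $s^{1/3}$ groups cover the active predictors, but consistency takes $\exp\{(b^2+o(1))s^{1/3}\}$ Cox candidates. By Theorem 4, consistency for the survival probability requires $\liminf d/s\ge1$.

The difficulty is not one of estimation. We may let $p=s$ grow so slowly that ordinary Cox regression is consistent, by a diagonal argument from Andersen and Gill (1982).

Theorem 3 also covers the covariance $\Sigma=(0.8^{|j-j'|})$ used by He et al. (2020). If $s$ equal coefficients are scaled to satisfy A2, then $\|\Sigma\beta\|_\infty=O(s^{-1/2})$.

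## 6. Remarks

The lower bounds concern nonnegative averages of hazards, relative risks and survival probabilities. They do not apply to averages of linear predictors, as used by Ando and Li (2017) and Yu et al. (2026). On that scale, $\lceil s/d\rceil$ pieces with unit weights represent any $s$-sparse $\beta$ exactly. When many predictors share the signal, this favors combining small Cox models on the log-hazard scale and then refitting the baseline.

The upper bounds are existence results. They do not assert that partial likelihood fits or cross-validation attain the oracle risk. For correlated predictors, the two radii in Theorems 1 and 2 differ by the factor $\phi^{-1/2}\le c_\dagger^{1/2}$, and we have not determined the exact constant. All results are asymptotic and use the Gaussian design.

## Appendix. Theoretical Proofs

Write $\langle u,v\rangle=u^\top\Sigma v$, $\|f\|^2=\mathbb Ef(Z)^2$ and $\chi_M=I(W\le M)$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For $\psi\ge0$, the Gaussian change of measure gives

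$$\mathbb E\{e_u(Z)e_v(Z)\psi(Z)\}=e^{\langle u,v\rangle}\,\mathbb E\psi(Z+\Sigma u+\Sigma v).\tag{1}$$

In particular, $u\mapsto e_u$ is uniformly continuous from $\{\|u\|_\Sigma\le b\}$ into $L^2$, with a modulus depending only on $b$. Both $\|u\|_2^2$ and $\|\Sigma u\|_2^2$ are at most $c_\dagger\|u\|_\Sigma^2$, and

$$\|\theta\|_1\le\sqrt{d/\phi}\,\|\theta\|_\Sigma\qquad\text{if }\|\theta\|_0\le d.\tag{2}$$

**Lemma 1** *For $r>0$, put $\gamma=\gamma_r$, $v=\beta-\gamma$, $m=\langle\gamma,v\rangle$, $D=D(r)$ and $f_r=e^me_\gamma$. Then $m=r\|\Sigma v\|_\infty$, and*

$$\|\gamma\|_\Sigma\le b,\qquad D\le b,\qquad 0\le m\le b^2,\qquad\langle\beta,v\rangle=m+D^2,$$

$$\|f_r\|^2=\mathbb E(f_re_\beta)=e^{b^2-D^2}.\tag{3}$$

*For $r'\ge r$,*

$$\|\gamma_r-\gamma_{r'}\|_\Sigma^2\le D^2(r)-D^2(r')\le2b^2(1-r/r').\tag{4}$$

**Proof** Since $\gamma$ is a projection onto a convex set, $\langle\theta,v\rangle\le m$ whenever $\|\theta\|_1\le r$, with equality at $\theta=\gamma$. Hence $m=r\|\Sigma v\|_\infty$. The identity $b^2=\|\gamma\|_\Sigma^2+2m+D^2$ and (1) give the bounds and (3).

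The first inequality in (4) is the projection inequality for the larger ball. For the second, $(r/r')\gamma_{r'}$ lies in the smaller ball, so $D(r)\le D(r')+b(1-r/r')$. ■

**Lemma 2** *Let $K\to\infty$. Fix $\epsilon>0$ and $M\in(-\infty,\infty]$, and put $r=(1+\epsilon)r_\kappa/\sqrt\phi$. If $f\in\mathcal M_\kappa(K,d)$ and $\mathbb E(f^2\chi_{M+1})=O(1)$, then*

$$\mathbb E(fe_\beta\chi_M)\le\mathbb E(ff_r\chi_M)+o(1).$$

**Proof** We use the notation of Lemma 1.

*Case $\kappa=1$.* Write $f=\sum_kw_ke_{\theta_k}$ with $w_k\ge0$. By (1),

$$\mathbb E(e_\theta e_u\chi_M)=e^{\langle\theta,u\rangle}\,\Phi\{(M-\langle\theta+u,\beta\rangle)/b\}.\tag{5}$$

We divide the candidates into three groups. The first consists of those with $\|\theta_k\|_\Sigma\le(1+\epsilon)\sqrt{\log K}$. By (2), they satisfy $\|\theta_k\|_1\le r$, so $\langle\theta_k,\beta\rangle\le\langle\theta_k,\gamma\rangle+m$. Also $\langle\beta,\beta\rangle\ge\langle\gamma,\beta\rangle$. Thus (5) gives

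$$\mathbb E(e_{\theta_k}e_\beta\chi_M)\le\mathbb E(e_{\theta_k}f_r\chi_M).$$

It suffices to show that the other candidates contribute $o(1)$ to $\mathbb E(fe_\beta\chi_M)$.

Suppose that $M<\infty$ and fix $x$. The second group, $\mathcal K$, consists of the remaining candidates with $\langle\theta_k,\beta\rangle\le x$. Dropping nonnegative terms from $f^2$ gives

$$\Phi\{(M-2x)/b\}\sum_{k\in\mathcal K}w_k^2e^{\|\theta_k\|_\Sigma^2}\le\mathbb E(f^2\chi_M)=O(1).$$

By the Cauchy–Schwarz inequality, this group contributes at most

$$\sum_{k\in\mathcal K}w_ke^{b\|\theta_k\|_\Sigma}\le O(1)\Big\{\sum_{k\in\mathcal K}e^{-\|\theta_k\|_\Sigma^2+2b\|\theta_k\|_\Sigma}\Big\}^{1/2}=O(K^{-\epsilon/2}),$$

because each summand in braces is at most $K^{-1-\epsilon}$ for large $K$.

The third group has $\langle\theta_k,\beta\rangle>x$. By (5), it contributes at most

$$\mathbb E(fe_\beta\chi_{M+1})\,\sup_{y>x}\frac{\Phi\{(M-b^2-y)/b\}}{\Phi\{(M+1-b^2-y)/b\}}.$$

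The expectation is bounded, and the supremum tends to zero as $x\to\infty$. Let $n\to\infty$ and then $x\to\infty$. If $M=\infty$, all factors $\Phi$ equal one, and the bound for $\mathcal K$ applies to every candidate outside the first group.

*Case $\kappa=2$.* Write $f=\sum_kg_k(Z_{S_k})$. Let $\Pi_k$ be the $\Sigma$-orthogonal projection onto vectors supported in $S_k$, and put $s_k=\|\Pi_kv\|_\Sigma$. By (2) and Lemma 1,

$$s_k^2=\langle\Pi_kv,v\rangle\le\sqrt{d/\phi}\,s_k\,m/r,\qquad\text{so}\qquad s_k\le\frac{m}{(1+\epsilon)\sqrt{2\log K}}.\tag{6}$$

For any $u$, we have $e_u=e_{\Pi_ku}e_{u-\Pi_ku}$, and $\Sigma(u-\Pi_ku)$ vanishes on $S_k$. Therefore (1) yields

$$\mathbb E(e_u\chi_M|Z_{S_k})=e_{\Pi_ku}(Z)\,\mathbb P\big(W+\langle u-\Pi_ku,\beta\rangle\le M\,\big|\,Z_{S_k}\big).$$

Once $2\log K\ge b^2$, we have $\langle v-\Pi_kv,\beta\rangle\ge m+D^2-bs_k\ge0$. The conditional probability is then no larger for $u=\beta$ than for $u=\gamma$. Moreover,

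$$\log(e_{\Pi_k\beta}/e_{\Pi_k\gamma})=(\Pi_kv)^\top(Z-\Sigma\gamma)-s_k^2/2.$$

Let $B_k=\{(\Pi_kv)^\top(Z-\Sigma\gamma)>m\}$. This event depends only on $Z_{S_k}$, and outside it

$$\mathbb E(e_\beta\chi_M|Z_{S_k})\le\mathbb E(f_r\chi_M|Z_{S_k}).$$

Multiply by $g_kI(B_k^c)$, take expectations and sum over $k$. With $B=\bigcup_kB_k$, this gives

$$\mathbb E(fe_\beta\chi_M)\le\mathbb E(ff_r\chi_M)+\{\mathbb E(f^2\chi_M)\}^{1/2}\big[\mathbb E\{e_\beta^2I(B)\}\big]^{1/2}.$$

The event $B_k$ is empty if $s_k=0$. Since $\|2\beta-\gamma\|_\Sigma\le2b$, (1) and (6) imply

$$\mathbb E\{e_\beta^2I(B)\}\le e^{b^2}K\,\bar\Phi\{(1+\epsilon)\sqrt{2\log K}-2b\}\to0.\qquad■$$

**Lemma 3** *Let $\xi$ be the random rounding of $u$ with mesh $a$, independent of $Z$. Put $\zeta=\xi-u$, and let $\zeta'$ be an independent copy of $\zeta$.*

*(a) $|\zeta_j|\le a$, $\mathbb P(\xi_j\ne0)\le|u_j|/a$, and $\sigma_j^2:=\mathbb E\zeta_j^2\le a|u_j|$.*

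*(b) If $0\preceq\Gamma\preceq cI$, then*

$$\mathbb E\exp(\zeta^\top\Gamma\zeta')\le\exp\big(c^2a^2e^{ca^2}\|u\|_2^2/2\big).$$

*With $c=c_\dagger$, this also bounds the second moment of the likelihood ratio of $Z+\xi$ with respect to $Z+u$.*

*(c) For every $K$, $f\in\mathcal M_2(K,d)$, $z\in\mathbb R^p$ and $\ell\ge0$,*

$$\mathbb E\{f(z+\xi)\wedge\ell\}\ge(1-d\|u\|_\infty/a)\{f(z)\wedge\ell\}.$$

**Proof** Part (a) follows from the two-point law of $\xi_j$.

For (b), put $U_l=\mathbb E\zeta^{\otimes l}$. Then

$$\mathbb E(\zeta^\top\Gamma\zeta')^l=U_l^\top\Gamma^{\otimes l}U_l\le c^l\|U_l\|_2^2=\mathbb E(c\zeta^\top\zeta')^l.$$

Summing the exponential series gives

$$\mathbb E\exp(\zeta^\top\Gamma\zeta')\le\prod_j\mathbb Ee^{c\zeta_j\zeta_j'}\le\prod_j\big(1+c^2\sigma_j^4e^{ca^2}/2\big),$$

and (a) yields the bound. After translation by $u$, the likelihood ratio is $\mathbb E_\zeta e_{\Sigma^{-1}\zeta}$. By (1), its second moment is $\mathbb E\exp(\zeta^\top\Sigma^{-1}\zeta')$.

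For (c), assume $f(z)>0$ and put

$$\alpha=\sum_kg_k(z_{S_k})I(\xi_{S_k}=0)/f(z)\in[0,1].$$

Then $f(z+\xi)\ge\alpha f(z)$, so $f(z+\xi)\wedge\ell\ge\alpha\{f(z)\wedge\ell\}$. A union bound gives $\mathbb E\alpha\ge1-d\|u\|_\infty/a$. ■

**Lemma 4** *Let $K,d\to\infty$. If $\|\gamma\|_\Sigma\le b$, $\|\gamma\|_1\le r_\kappa$ and $\|\gamma\|_1=o(d)$, then*

$$\inf_{f\in\mathcal M_\kappa(K,d)}\|f-e_\gamma\|\to0.$$

**Proof** The case $\gamma=0$ is trivial. Otherwise use Algorithm 1, in which $a\to0$. By uniform continuity, it suffices to approximate $e_u$ for each fixed $\epsilon$.

We first show that a rounding $\xi$ is admissible with probability tending to one. The mean and variance of $\|\xi\|_0$ are at most $(1-\epsilon)d$. Since $\Sigma$ has unit diagonal,

$$\mathbb E\|\zeta\|_\Sigma^2=\sum_j\sigma_j^2\le a\|u\|_1\le(1-\epsilon)\kappa\log K,$$

$$\operatorname{var}\|\zeta\|_\Sigma^2\le\sum_j\mathbb E\zeta_j^4+2\sum_{i\ne j}\Sigma_{ij}^2\sigma_i^2\sigma_j^2\le(1+2c_\dagger^2)a^2\kappa\log K .$$

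The claim follows from Chebyshev's inequality and $\|\xi\|_\Sigma\le b+\|\zeta\|_\Sigma$.

Next put $\bar e=\mathbb E_\xi e_\xi$. By (1) and the Cauchy–Schwarz inequality,

$$\|\bar e\|^2\le e^{\|u\|_\Sigma^2}\,\mathbb Ee^{2\langle u,\zeta\rangle}\,\big(\mathbb Ee^{2\langle\zeta,\zeta'\rangle}\big)^{1/2}.$$

Hoeffding's lemma bounds the middle factor by $\exp(a^2\|\Sigma u\|_2^2/2)=1+o(1)$. Lemma 3(b) bounds the last factor by $1+o(1)$. Jensen's inequality gives $\mathbb E(\bar ee_u)=\mathbb Ee^{\langle\xi,u\rangle}\ge e^{\|u\|_\Sigma^2}$. Hence $\|\bar e-e_u\|\to0$.

Put $\bar g=\mathbb E_\xi g_\xi$ and $h=\bar e-\bar g$, so that $0\le h\le\bar e$. If $\kappa=2$ and $\xi$ is admissible, (1) gives

$$\mathbb E_Z(e_\xi-g_\xi)\le\mathbb P_Z\{\xi^\top Z+\|\xi\|_\Sigma^2/2>(1-\epsilon/4)\log K\}\le\bar\Phi\big(\epsilon\sqrt{(\log K)/32}\big).$$

Since $\mathbb E_Ze_\xi=1$ for every $\xi$, we obtain $\mathbb Eh\to0$ for both values of $\kappa$. Now

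$$h\le|\bar e-e_u|+h\wedge e_u,\qquad\|h\wedge e_u\|^2\le(\mathbb Eh)^{1/2}(\mathbb Ee_u^3)^{1/2}\to0.$$

Thus $\|\bar g-e_u\|\to0$.

Finally, $\|g_\xi\|^2\le K^{1-\epsilon/4}$ in both cases. By independence,

$$\mathbb E\Big\|K^{-1}\sum_kg_{\xi^{(k)}}-\bar g\Big\|^2\le K^{-\epsilon/4}.$$

Some realization of the output is therefore within $o(1)$ of $e_u$. ■

**Lemma 5** *Suppose that $d\|\Sigma\beta\|_\infty\to0$. For fixed $\ell<\infty$ and a fixed compact subset $\Psi$ of $L^2\{N(0,b^2)\}$,*

$$\sup_K\ \sup_{f\in\mathcal M_2(K,d)}\ \sup_{\psi\in\Psi}\big|\operatorname{cov}\{f(Z)\wedge\ell,\psi(W)\}\big|\to0 .$$

**Proof** Fix $x\ne0$ and round $u=x\Sigma\beta$ with mesh $a=(d\|u\|_\infty)^{1/2}\to0$. By Lemma 3(b), the total variation distance between $Z+\xi$ and $Z+u$ tends to zero. Lemma 3(c) then gives, uniformly in $K$ and $f$,

$$\mathbb E\{f(Z+u)\wedge\ell\}\ge\mathbb E\{f(Z)\wedge\ell\}-o(1).$$

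The class $\mathcal M_2$ is translation invariant. Applying the same argument to $f(\cdot+u)$ and $-u$ gives the reverse inequality.

By (1), the covariance therefore tends to zero uniformly in $f$ when $\psi(w)=e^{xw}$. These functions span a dense subspace of $L^2\{N(0,b^2)\}$, and the absolute covariance is always at most $\ell\{\mathbb E\psi(W)^2\}^{1/2}$. Approximating a finite net of $\Psi$ completes the proof. ■

**Proof of Theorem 1** The classes are cones and $e^W=e^{b^2/2}e_\beta$, so

$$V_\kappa^{\rm R}=e^{-b^2}\inf_{f\in\mathcal M_\kappa}\|f-e_\beta\|^2.$$

Since $r_\kappa=o(d)$, Lemma 4 shows that $f_{r_\kappa}$ is within $o(1)$ of $\mathcal M_\kappa$. By (3), $\|f_{r_\kappa}-e_\beta\|^2=e^{b^2}\{1-e^{-D^2(r_\kappa)}\}$. This proves the upper bound.

Let $f$ attain the infimum up to $o(1)$. Then $\|f\|=O(1)$, because $0\in\mathcal M_\kappa$. With $r=(1+\epsilon)r_\kappa/\sqrt\phi$, Lemma 2 for $M=\infty$ and (3) give

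$$\|f-e_\beta\|^2\ge\|f-f_r\|^2+e^{b^2}\{1-e^{-D^2(r)}\}-o(1).\tag{7}$$

Letting $\epsilon\downarrow0$ and using (4) proves the lower bound.

If $\phi\to1$, (4) shows that the two bounds differ by $o(1)$. Combining (4), (7) and the upper bound gives

$$\|f-f_r\|^2\le2b^2e^{b^2}\epsilon+o(1),\qquad\|\gamma_r-\gamma_{r_\kappa}\|_\Sigma^2\le2b^2\epsilon+o(1).$$

As $\epsilon$ is arbitrary, uniform continuity yields $\|f-f_{r_\kappa}\|\to0$. Rescaling by $e^{b^2/2}$ gives the last assertion. ■

**Proof of Theorem 2** For (b), choose $\epsilon_n\downarrow0$ so slowly that $D(\epsilon_nd)\to0$, and put $r=r_\kappa\wedge\epsilon_nd$. Then $D(r)\to0$. Lemma 4, applied to $\gamma_r$, provides $f\in\mathcal M_\kappa$ with $\|f-e^W\|\to0$. For $H(t|z)=\Lambda_0(t)f(z)$,

$$\sup_{t\le\tau}R(H,t)\le\Lambda_0(\tau)^2\|f-e^W\|^2\to0.$$

For (a), we first find $f\in\mathcal M_\kappa$ such that

$$\mathbb E\{(f-e_\beta)^2\chi_M\}\to0\qquad\text{for every }M<\infty.\tag{8}$$

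This is immediate for $J=\rm R$. Otherwise fix $t_0<\tau$ with $\Lambda_0(t_0)>0$. There are $H\in\mathcal H_\kappa$ and $t=t_n\in[t_0,\tau]$ with $R(H,t)\to0$. Restricting the expectation to $\{X\ge t\}$ gives

$$R(H,t)\ge\mathbb P(C\ge\tau)\,\mathbb E\big[q_\tau(W)\{\Lambda_0(t)e^W-H(t|Z)\}^2\big].\tag{9}$$

Thus $f=e^{-b^2/2}H(t|\cdot)/\Lambda_0(t)$ satisfies (8).

Take $r=(1+\epsilon)r_\kappa/\sqrt\phi$. Lemma 2, together with (3), (5) and (8), gives

$$e^{b^2}\Phi\{(M-2b^2)/b\}\le e^{b^2-D^2(r)}+o(1).$$

Since $M$ is arbitrary, $D(r)\to0$. Since $\epsilon$ is arbitrary, (4) gives $D(r_\kappa/\sqrt\phi)\to0$.

Now take $r=\epsilon d$ and $u=-\Sigma(\beta-\gamma_r)$. By Lemma 1,

$$d\|u\|_\infty\le b^2/\epsilon,\qquad\|u\|_2^2\le c_\dagger b^2,\qquad\beta^\top u\le-D^2(r).$$

Round $u$ with a fixed mesh $a$. The likelihood ratio of $Z+\xi$ with respect to $Z+u$ has bounded second moment by Lemma 3(b). So does that of $Z+u$ with respect to $Z$, by (1). Hence events with vanishing probability under $Z$ also have vanishing probability under $Z+\xi$. By (8), $f/e_\beta\to1$ in probability at both $Z$ and $Z+\xi$.

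Moreover, $\operatorname{var}(\beta^\top\xi)\le a\|u\|_\infty\|\beta\|_2^2\to0$, because $d\to\infty$. On the event $\{f(Z)>0\}$, whose probability tends to one,

$$f(Z+\xi)/f(Z)=e^{\beta^\top\xi}\{1+o_p(1)\}\le e^{-D^2(r)}+o_p(1).$$

Apply Lemma 3(c) with $\ell=f(z)$, divide by $f(z)$, and integrate over this event. We obtain

$$1-b^2/(\epsilon a)\le e^{-D^2(\epsilon d)}+o(1).$$

Letting $a\to\infty$ proves $D(\epsilon d)\to0$. The assertion for $\phi\to1$ follows from (4). ■

**Proof of Theorem 3** The law of $(W,X)$ does not depend on $n$, so neither does $V_0^J$. We have $V_0^{\rm R}=1-e^{-b^2}>0$. For $H$ free of $z$, (9) bounds $R(H,t)$ below by a fixed positive multiple of $\Lambda_0(t)^2$, so the other three constants are also positive. Clearly $V_\kappa^J\le V_0^J$.

(a) Let $H\in\mathcal H_2$ and fix $\ell$. Put $\bar H=H\wedge\ell$ and $H_0(u)=\mathbb E\bar H(u|Z)$, which is nondecreasing. With $\mu=\mu(t)$ and all cumulative hazards evaluated at $t\wedge X$,

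$$(\mu-H)^2\ge(\mu-H_0)^2-2(\mu-H_0)(\bar H-H_0)-\mu^2I(\mu>\ell).\tag{10}$$

Indeed, replacing $H$ by $\bar H$ increases the squared error by at most $\mu^2I(\mu>\ell)$, and the rest is convexity.

Let $G_t$ be the law of $t\wedge C$. Given $Z$, the law of $t\wedge X$ is

$$q_u(W)\,G_t(du)+e^Wq_u(W)\,\mathbb P(t\wedge C>u)\lambda_0(u)\,du .$$

Hence $\mathbb E\{(\mu-H_0)(\bar H-H_0)\}$ is an integral of covariances $\operatorname{cov}\{\bar H(u|Z),\psi(W)\}$ against measures of total mass at most $1+\Lambda_0(\tau)$. The functions $\psi$ belong to the compact family

$$\big\{w\mapsto(xe^w-y)e^{jw}\exp(-xe^w):\ 0\le x\le\Lambda_0(\tau),\ 0\le y\le\ell,\ j\in\{0,1\}\big\}.$$

By Lemma 5, uniformly in $H$ and $t$,

$$R(H,t)\ge R(H_0,t)-o(1)-\mathbb E\big[\mu(\tau)^2I\{\mu(\tau)>\ell\}\big].$$

Evaluate at $\tau$, integrate, or take the supremum over $t$. Then let $n\to\infty$ and $\ell\to\infty$. For $J=\rm R$, use (10) with $e^W$ and $f$ in place of $\mu$ and $H$, and apply Lemma 5 with $\psi(w)=e^w$.

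(b) Let $Y(u)=I(X\ge u)$ and let $\mathbb P_n$ be the empirical measure. Define

$$\epsilon_n=\sup\big|\mathbb P_n\{Y(u)e^{jW}e_\theta\}-\mathbb E\{Y(u)e^{jW}\}\big|,$$

where the supremum is over $u\in[0,\tau]$, $j\in\{0,1,2\}$, $\|\theta\|_0\le d$ and $\|\theta\|_2\le c_*$. We claim that $\epsilon_n=o_p(1)$.

The variables $X$ and $Z$ are independent given $W$. Also $\mathbb E(e_\theta|W)=e_{x\beta}$ with $x=\langle\theta,\beta\rangle/b^2$, and $|x|\le c_*\sqrt d\,\|\Sigma\beta\|_\infty/b^2\to0$. Therefore $\mathbb E\{Y(u)e^{jW}(e_\theta-1)\}\to0$ uniformly.

For the sampling error we use van der Vaart and Wellner (1996, Theorem 2.14.1). For a pointwise measurable class with envelope $F$ and any $l\ge2$, it gives

$$\mathbb E\sup_g|\mathbb P_ng-\mathbb Eg|^l\le C_l\,n^{-l/2}\,\mathbb EF^l,$$

where $C_l$ depends only on $l$ and the uniform entropy integral. For a fixed support $S$ and fixed $j$, our class is a product of two VC-subgraph classes with indices bounded in terms of $d$, so this integral is bounded. The envelope $\exp(jW+c_*\|Z_S\|_2)$ has moments of every order, each bounded uniformly in $S$ and $n$. A union bound over $O(p^d)$ supports, with $l$ large, proves the claim.

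After rescaling the $\Lambda_k$, write $H=\sum_k\Lambda_ke_{\theta_k}$ and $H_0=\sum_k\Lambda_k$. Convexity gives

$$(\mu-H)^2\ge(\mu-H_0)^2-2(\mu-H_0)(H-H_0).$$

Expand the right side using $\Lambda_k(t\wedge X)=\int_{[0,t]}Y(u)\,d\Lambda_k(u)$, with $\Lambda_k(0-)=0$, and $Y(u)Y(u')=Y(u\vee u')$. The definition of $\epsilon_n$ yields

$$n^{-1}L_n(H,t)\ge R(H_0,t)-5\epsilon_n\{\Lambda_0(t)+H_0(t)\}^2 .$$

Furthermore, $\mathbb P(X\ge\tau)H_0(t)^2\le2R(H_0,t)+2\mathbb E\mu(\tau)^2$. Thus, for a fixed constant $c$ and all $H$ and $t$,

$$n^{-1}L_n(H,t)\ge(1-c\epsilon_n)R(H_0,t)-c\epsilon_n .$$

Applying each of the three functionals proves (b). ■

**Proof of Theorem 4** If $\|\theta\|_0\le d$ and $\|\beta-\theta\|_\Sigma\to0$, take $f(z)=q_t(\theta^\top z)$. Since $q_t$ is Lipschitz, $\|f-q_t(W)\|\to0$.

Conversely, suppose that $\|f-q_t(W)\|\to0$, while along a subsequence $\|\beta-\theta\|_\Sigma\ge\eta>0$ for all $\theta$ with $\|\theta\|_0\le d$. With $\Pi_k$ as in Lemma 2, the variable $W-(\Pi_k\beta)^\top Z$ is centered normal, has variance at least $\eta^2$, and is independent of $Z_{S_k}$. Under each finite measure $g_k\,d\mathbb P$, the law of $W$ therefore has $N(0,\eta^2)$ as a convolution factor. Summing over $k$, we obtain a nonnegative measure $\nu_n$ such that

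$$\mathbb E\{fI(W\ge x)\}=\int\bar\Phi\{(x-y)/\eta\}\,\nu_n(dy)\qquad\text{for all }x .$$

Its total mass is $\mathbb Ef$, which is at most $2$ for large $n$.

The left side converges to $Q(x)=\mathbb E\{q_t(W)I(W\ge x)\}$. Choose $M$ with $2\bar\Phi(M/\eta)\le Q(0)/2$. Taking $x=0$ shows that $\nu_n[-M,\infty)\ge Q(0)/2-o(1)$. Consequently, for every $x$,

$$\tfrac12Q(0)\,\bar\Phi\{(x+M)/\eta\}\le Q(x)\le\exp\{-\Lambda_0(t)e^x\}.$$

This fails for large $x$, a contradiction. ■
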